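# Closing the Gap in the Intrinsic-Bias Bound for Likelihood-Guided Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian imaging with a guided diffusion calls for a reliable measure of sampling error. Bell, Liu, Chen and Sun bound the Kullback–Leibler (KL) error of such a sampler by its accumulated *intrinsic bias*. That quantity is a divergence between whole trajectories, so it also counts errors that the sampler later corrects. We introduce the *vector bias*, a vector accumulated along the trajectory whose conditional mean is exactly the error in the sampler's score. It yields a correction to the bound that can be estimated from two auxiliary trajectories per run, without training. The corrected bound is never worse than the original. Under a curvature bound, it removes a dimension-independent fraction of the original overestimate, and it is accurate up to fourth order in the bias. Under a further one-sided condition, a refinement reduces the overestimate to any tolerance with polynomially many trajectories. None of these guarantees assumes a log-concave prior or posterior.

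## 1. Introduction

An imaging inverse problem asks for an image $x\in\mathbb R^n$ given noisy measurements $y$. Its Bayesian solution is the posterior
$$\pi(x)\propto \ell(y|x)\,p(x).$$
When a diffusion model or a diffusion-based translation model supplies the prior $p$, one usually adds a likelihood gradient to the generative drift. The resulting law $\widehat\pi_T$ differs from $\pi$, and one would like to know by how much. A useful error bound should be *(i) valid* for general priors, *(ii) free of ground truth*, and *(iii) tight* enough to rank guidance schemes.

The main theorem of Bell et al. [1] meets the first two requirements. It states that $\mathsf{KL}(\widehat\pi_T\|\pi)\le D$, where $D$ is the accumulated intrinsic bias. It does not meet the third. As Section 4 shows, $D$ can have the wrong order of magnitude, and it can prefer a scheme whose error is larger by an arbitrary factor. The standard importance-weighted correction gains at most $\log(k+1)$ from $k$ extra trajectories, whereas the overestimate can grow linearly with $n$.

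This paper addresses the third requirement. Our contributions are the following.

- **A sharper bound with a tightness guarantee.** We construct an explicit correction $C\ge0$ with $\mathsf{KL}\le D-C$, and prove
$$(D-C)-\mathsf{KL}\le\big(1-e^{-\kappa^2}\big)(D-\mathsf{KL}).$$
Here $\kappa$ measures the curvature of the bias in operator norm (Theorem 1).
- **Two refinements.** For non-expansive noising, the first removes a fraction of the overestimate that is inverse polynomial in the curvature (Theorem 2). For linear noising and limited negative curvature, the second leaves an overestimate of at most $\varepsilon$ after $\widetilde O(n/\varepsilon)$ sweeps (Theorem 3).
- **The correct order.** For strongly log-concave paths with a large diffusion coefficient $\sigma$, we have $D\asymp\sigma^{-2}$. The new bound is $O(\sigma^{-4})$ and lies within $O(\sigma^{-6})$ of the true error (Corollary 2).

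Like the theorem of [1], our results concern continuous time and exact prior scores. They also inherit the additive constant $\log Z_T$ contained in $D$, which is the same for all schemes that target a given posterior. Corollary 1 gives bounds without it.

## 2. Background

We recall the setting of [1] and then review the closest methods.

### 2.1 Guided Diffusion & Intrinsic Bias

The prior process $dx_t=b(x_t,t)\,dt+\sigma_t\,dW_t$ has densities $p_t$, with $p_T=p$. A potential $g$ satisfying $g(\cdot,T)=-\log\ell(y|\cdot)$ defines the path $\pi_t=e^{-g(\cdot,t)}p_t/Z_t$, which ends at $\pi$. The sampler is
$$dX_t=f(X_t,t)\,dt+\sigma_t\,dW_t,\qquad f=b-\alpha_t\nabla g,\qquad X_0\sim\pi_0, \tag{1}$$
and $\widehat\pi_t$ denotes the law of $X_t$. The intrinsic bias is defined by
$$\partial_t\pi_t=-\operatorname{div}(f\pi_t)+\tfrac{\sigma_t^2}{2}\Delta\pi_t+\mathsf{bias}\cdot\pi_t. \tag{2}$$
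By [1, Proposition 2], it equals
$$-\partial_tg-b\cdot\nabla g+(\sigma_t^2-\alpha_t)\nabla\log p_t\cdot\nabla g+\big(\tfrac{\sigma_t^2}{2}-\alpha_t\big)\big(\Delta g-|\nabla g|^2\big)-\partial_t\log Z_t .$$
The result that we improve is [1, Theorem 1]:
$$\mathsf{KL}(\widehat\pi_T\|\pi)\le D:=\Big|\int_0^T\mathbb E\,\mathsf{bias}(X_t,t)\,dt\Big|. \tag{3}$$

### 2.2 Related Methods

**Path-space bounds.** Inequality (3) is a form of the dissipation–lag inequality [2]. Related comparisons of path measures underlie the analysis of annealed and non-equilibrium samplers [3–6]. A divergence between path measures does not separate the errors that persist from those that are forgotten.

**Feynman–Kac weights.** The bias is the weight rate in Feynman–Kac correctors [7]. For diffusion posterior sampling, Porteous et al. [8] express $\widehat\pi_T/\pi$ exactly as an exponential moment over noising paths. Step 1 in Supplement A.1 is their identity in the present setting. Averaging such weights over the sampler's own path and $k$ further paths gives the bounds of [9, 10]. The average is at least $1/(k+1)$ times its first term, so these bounds are at least $D-\log(k+1)$. Annealing the auxiliary paths can gain more, at a cost that depends on mixing.

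**Learned corrections.** Doucet et al. [11] tighten path-space bounds by learning the sampler's score. Ratios like (8) below also appear in estimators of entropy production [12]. We use the same variational principle, but with explicit test fields whose accuracy we prove.

**Adjoint and score formulas.** Equation (6) is the "lean adjoint" of [13] for a control problem posed in reversed time. Related identities appear in [14, 15], and [16] estimates marginal scores by sampling a reverse conditional. We use the fact that the sampler's own trajectories are exact optimal trajectories of the reversed problem. To our knowledge, the tightness guarantees in Theorems 1–3 are new.

## 3. The Vector Bias

We first construct the vector bias. We then use it to sharpen (3), and finally give an estimator and two refinements.

### 3.1 Construction from the Backward Dynamics

Define the backward drift
$$c=\sigma_t^2\nabla\log\pi_t-f=\big(\sigma_t^2\nabla\log p_t-b\big)-(\sigma_t^2-\alpha_t)\nabla g. \tag{4}$$
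The first bracket is the drift of the time-reversed prior. It is affine in $x$ for a prior built on linear noising, however complex $p$ is. A *backward path* from $(x,t)$ solves
$$Y_s=x+\int_s^tc(Y_r,r)\,dr+\int_s^t\sigma_r\,d\overline W_r,\qquad 0\le s\le t, \tag{5}$$
with a fresh Brownian motion $\overline W$.

Along any continuous path $z$, the *vector bias* $a_t(z)$ solves
$$\dot a_t=\nabla\mathsf{bias}(z_t,t)+\nabla c(z_t,t)^{\mathsf T}a_t,\qquad a_0=0, \tag{6}$$
where $\nabla c$ is the Jacobian. Equivalently,
$$a_t=\int_0^tJ_{s,t}^{\mathsf T}\nabla\mathsf{bias}(z_s,s)\,ds,\qquad \partial_sJ_{s,t}=-\nabla c(z_s,s)J_{s,t},\qquad J_{t,t}=I.$$
We abbreviate $a_t=a_t(X)$. Equation (6) runs forward alongside the sampler and does not involve $Z_t$.

The analysis in [1] leaves its regularity conditions implicit. We use the following throughout.

**Assumption 1.** The functions $b,g,\alpha,\sigma,p,Z$ are smooth for $t\in[0,T]$, with $\sigma,p>0$. The drifts $f$ and $c$ grow at most linearly in $x$, uniformly in $t$. The quantities $\mathbb E|X_0|^2$, $\int_0^T\mathbb E|\mathsf{bias}(X_t,t)|\,dt$ and $\sup_t\mathbb E|a_t|^2$ are finite.

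Let $u(\cdot,t)=\nabla\log(\pi_t/\widehat\pi_t)$ be the score error, and let $\mathsf{FI}_t=\mathbb E|u(X_t,t)|^2$ be the relative Fisher information.

**Proposition 1.** *For every $t\in(0,T]$,*
$$u(X_t,t)=\mathbb E[a_t\mid X_t].$$
*Moreover, the overestimate in (3) is*
$$\Gamma:=D-\mathsf{KL}(\widehat\pi_T\|\pi)=\int_0^T\frac{\sigma_t^2}{2}\,\mathsf{FI}_t\,dt. \tag{7}$$

*Proof.* Deferred to Supplement A.1. ∎

The integral in (7) is the term discarded in the proof of (3). It depends on the unknown density $\widehat\pi_t$, and the first identity makes it accessible.

### 3.2 Theoretical Analysis of the Corrected Bound

A *replica rule* draws a random vector from the input $(x,t)$ using fresh randomness. We require this vector to be square integrable when $x=X_t$. The *plain rule* draws a backward path $Y$ from $(x,t)$ and returns $a_t(Y)$.

Given two conditionally independent replicas $a_t',a_t''$ at $(X_t,t)$, define
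$$I_t=\frac{\big(\mathbb E[a_t\cdot a_t']\big)^2}{\mathbb E[a_t'\cdot a_t'']},\qquad C=\int_0^T\frac{\sigma_t^2}{2}I_t\,dt, \tag{8}$$
with the convention $0/0=0$. The next assumption is needed for tightness only. Validity of the bound does not use it.

**Assumption 2.** There are continuous functions $\mu_t\in\mathbb R$ and $h_t\ge0$ such that, for all $x$ and $t$,
$$\tfrac12(\nabla c+\nabla c^{\mathsf T})\preceq\mu_tI,\qquad \big\|\nabla_x^2(\mathsf{bias}+a\cdot c)\big\|_{\rm op}\le h_t.$$
The second inequality is required for each fixed vector of the form $a=\int_0^tw_sJ_{s,t}^{\mathsf T}\nabla\mathsf{bias}(z_s,s)\,ds$, where $z$ is a continuous path and $0\le w_s\le1$.

If $c$ is affine, the assumption reduces to $\|\nabla^2\mathsf{bias}\|_{\rm op}\le h_t$. Set
$$m(s,t)=e^{\int_s^t\mu_r\,dr},\qquad H_t=\int_0^tm(s,t)^2h_s\,ds,$$
and define an operator on scalar functions $F\in L^2(\sigma_t^2dt)$ by
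$$(\mathcal VF)(t)=\int_0^tm(r,t)H_rF(r)\,\sigma_r^2\,dr.$$
Write $\|\mathcal V\|$ for its operator norm and $\kappa$ for its Hilbert–Schmidt norm, so that
$$\kappa^2=\int_0^T\sigma_t^2L_t^2\,dt,\qquad L_t^2=\int_0^tm(r,t)^2H_r^2\sigma_r^2\,dr.$$

**Theorem 1.** *(a) For every replica rule, $C\ge0$ and*
$$D-\int_0^T\frac{\sigma_t^2}{2}\mathbb E|a_t|^2dt\ \le\ \mathsf{KL}(\widehat\pi_T\|\pi)\ \le\ D-C.$$

*(b) Under Assumption 2, the plain rule satisfies*
$$(D-C)-\mathsf{KL}(\widehat\pi_T\|\pi)\ \le\ \min\big\{\|\mathcal V\|^2,\ 1-e^{-\kappa^2}\big\}\,\big(D-\mathsf{KL}(\widehat\pi_T\|\pi)\big).$$
*In particular, $D-e^{\kappa^2}C\le\mathsf{KL}(\widehat\pi_T\|\pi)\le D-C$, and $C>0$ whenever $D>0$.*

*Proof.* Deferred to Supplement A.2. ∎

Part (b) improves the order of accuracy. Suppose that the first two spatial derivatives of the bias are bounded by $\epsilon$, and those of $c$ by a fixed constant. Then $\Gamma=O(\epsilon^2)$ and $\kappa=O(\epsilon)$, so the new overestimate is $O(\epsilon^4)$.

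The guarantee also survives in high dimension. For $n$ independent copies of a one-dimensional problem, multimodal or not, $\Gamma$ is multiplied by $n$ and $\kappa$ does not increase. Two replicas per run therefore remove a fixed fraction of $\Gamma$. The importance-weighted bounds of Section 2.2 need $e^{\Omega(n)}$ paths to do the same.

The vector bias also gives bounds that contain no normalizing constant.

**Corollary 1.** *For every posterior, $I_T\le\mathsf{FI}_T\le\mathbb E|a_T|^2$. If $\pi$ satisfies the log-Sobolev inequality $\mathsf{KL}(\cdot\|\pi)\le\mathsf{FI}(\cdot\|\pi)/(2\rho)$, then*
$$\mathsf{KL}(\widehat\pi_T\|\pi)\le\frac{\mathbb E|a_T|^2}{2\rho}.$$

*Proof.* Apply (A.5) at $t=T$, and then the log-Sobolev inequality. ∎

### 3.3 Algorithms: Plain, Damped & Swept Replicas

> **Algorithm 1 (corrected bias estimate).** Fix a replica rule and bounded weights $\theta_t$, by default $\theta_t=1$. Let $S=\int_0^T\sigma_t^2dt$.
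> 1. Run (1), accumulating $\Phi=\int_0^T\mathsf{bias}(X_t,t)\,dt$ and the vector bias (6).
> 2. Draw a time $\tau$ with density $\sigma_\tau^2/S$, and two replicas $a',a''$ at $(X_\tau,\tau)$.
> 3. Return $-\Phi-\frac S2\big(2\theta_\tau\,a_\tau\cdot a'-\theta_\tau^2\,a'\cdot a''\big)$.

Let $\varphi(x,t)$ be the mean of a replica. By (7) and (A.4), the expected output is
$$\mathsf{KL}(\widehat\pi_T\|\pi)+\int_0^T\frac{\sigma_t^2}{2}\,\mathbb E\big|u(X_t,t)-\theta_t\varphi(X_t,t)\big|^2dt.$$
Every choice of weights therefore gives an upper bound in expectation, and the infimum over weights is $D-C$.

**Damped replicas.** The fraction $e^{-\kappa^2}$ guaranteed by Theorem 1 is tiny when the curvature is large. Damping removes this exponential loss. We may assume $\sigma\equiv1$, since the time change $t\mapsto\int_0^t\sigma_s^2ds$ preserves $D$, $C$ and the terminal law.

Let $a_t^\nu$ solve (6) with the additional term $-\nu a_t^\nu$. At input $(x,s)$, the *damped rule* does the following.

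1. Draw a backward path $Y$ from $(x,s)$ and a time $t=s+E$, where $E$ is exponential with rate $\nu$.
2. If $t>T$, return $a_s^\nu(Y)$.
3. Otherwise, run the sampler afresh from $(x,s)$ to time $t$, and draw a backward path $Y'$ from its endpoint. Return $a_s^\nu(Y)-J_{s,t}\,a_t^\nu(Y')$, with $J_{s,t}$ computed along the new forward segment.

**Theorem 2.** *Let $\sigma\equiv1$, and let Assumption 2 hold with $\mu_t=0$ and $h_t=h$. The damped rule with $\nu=(1+2hT^2)/T$ satisfies*
$$C\ \le\ D-\mathsf{KL}(\widehat\pi_T\|\pi)\ \le\ 22\,(1+hT^2)^2\,C.$$

*Proof.* Deferred to Supplement A.3. ∎

By (4), the choice $\mu_t=0$ is admissible for variance-preserving or variance-exploding noising if $\alpha_t=\sigma_t^2$, or if $\alpha_t\le\sigma_t^2$ and $g$ is convex.

**Swept replicas.** Now suppose that $c$ is affine. Backward paths from $(x,t)$ are then Gaussian, with a mean that we denote by $\overline Y$. The *swept rule* draws one such path $Y$ and applies $j$ times the update
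$$Y_s\leftarrow\overline Y_s+(1-\eta)(Y_s-\overline Y_s)-\eta\int_s^t\sigma_r^2J_{s,r}\,a_r(Y)\,dr+\sqrt{2\eta-\eta^2}\,\big(Y_s^{\rm new}-\overline Y_s\big), \tag{9}$$
where $Y^{\rm new}$ is a fresh backward path each time. It then returns $a_t(Y)$.

The update (9) is an unadjusted step of the path-space Langevin dynamics of [17]. It needs no Metropolis correction, because Theorem 1(a) holds for any rule. Define
$$\Sigma_s=\Big\|\int_s^T\sigma_r^2J_{s,r}J_{s,r}^{\mathsf T}dr\Big\|_{\rm op},\qquad K=\int_0^Th_s\Sigma_s\,ds.$$

**Theorem 3.** *Let $c$ be affine and let Assumption 2 hold. Suppose that $\nabla^2\mathsf{bias}\succeq-h_t^-I$ for a continuous $h^-\ge0$, and that $\int_0^Th_t^-\Sigma_t\,dt\le1-\lambda$ for some $\lambda\in(0,1]$. For $0<\eta\le1/(2+K)$, the swept rule satisfies*
$$0\le(D-C)-\mathsf{KL}(\widehat\pi_T\|\pi)\le\kappa^2\Big(2e^{-2\lambda\eta j}\,\Gamma+\frac{4K^2n\eta}{\lambda^2}\Big).$$

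*Proof.* Deferred to Supplement A.4. ∎

For fixed $\kappa,K,\lambda$, an overestimate of at most $\varepsilon\le n$ thus takes $O\big(\frac n\varepsilon\log(2+\Gamma/\varepsilon)\big)$ sweeps per replica. A convex bias allows $\lambda=1$, whatever the size of $h_t$.

Theorem 3 extends to general $\alpha_t$ when the prior has linear noising and $g(\cdot,0)$ is constant. The pair $\tilde g=(\alpha_t/\sigma_t^2)g$, $\tilde\alpha_t=\sigma_t^2$ defines the same sampler, and its backward drift is affine. The two score errors are related by $u=\tilde u-(1-\alpha_t/\sigma_t^2)\nabla g$. Shifting each replica by this known vector gives the same estimate, with the hypotheses and the right-hand side taken for $(\tilde g,\tilde\alpha)$.

## 4. Analytical Validations of the Theory

**Large diffusion coefficient.** The noise level of the prior process can be raised without changing its marginals [1, Supplement B.2]. Fix $p_t$, $g$ and a velocity $v$ with $\partial_tp_t+\operatorname{div}(vp_t)=0$. For constant $\sigma$, take $b=v+\frac{\sigma^2}{2}\nabla\log p_t$ and the value $\alpha=\sigma^2/2$ used in [1]. Then $\mathsf{bias}=-\partial_tg-v\cdot\nabla g-\partial_t\log Z_t$, which does not depend on $\sigma$.

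**Corollary 2.** *In this setting, suppose that $\nabla^2\log\pi_t\preceq-\rho I$ for some $\rho>0$. Suppose also that $\nabla v$, $\nabla^2v$, $\nabla^3\log\pi_t$, $\nabla\mathsf{bias}$ and $\nabla^2\mathsf{bias}$ are bounded, and that $\mathsf{bias}\not\equiv0$. As $\sigma\to\infty$, the plain rule gives*
$$D\asymp\sigma^{-2},\qquad D-C=O(\sigma^{-4}),\qquad(D-C)-\mathsf{KL}(\widehat\pi_T\|\pi)=O(\sigma^{-6}).$$

*Proof.* Deferred to Supplement A.5. ∎

A standard log-Sobolev argument also shows that the error is $O(\sigma^{-4})$. The corrected bound goes further and determines the error up to $O(\sigma^{-6})$.

**Ranking two schedules.** Let $T=1$, $p_t=\mathcal N(0,I)$, $v=0$ and $g(x,t)=|x-\vartheta(t)y|^2/(2\beta^2)$, where $\vartheta(1)=1$ and $y\ne0$. Put
$$\rho=1+\beta^{-2},\qquad\omega=\frac{\rho\sigma^2}{2},\qquad M=\frac{|y|^2}{\rho\beta^4}.$$
Here $\nabla c=-\omega I$ and $\nabla\mathsf{bias}=\dot\vartheta\,y/\beta^2$, so
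$$a_t=\frac{y}{\beta^2}\int_0^te^{-\omega(t-s)}\dot\vartheta(s)\,ds.$$
Both $\widehat\pi_t$ and $\pi_t$ are Gaussian with covariance $I/\rho$. Proposition 1 therefore gives $\mathsf{KL}=|a_1|^2/(2\rho)$ and $\Gamma=\frac\omega\rho\int_0^1|a_t|^2dt$. Since $\kappa=0$, the corrected bound is exact. As $\omega\to\infty$:

| Schedule | Bound $D$ of [1] | $D-C=\mathsf{KL}$ |
|---|---|---|
| $\vartheta=t$ | $\sim M/\omega$ | $\sim M/(2\omega^2)$ |
| $\vartheta=2t-t^2$ | $\sim4M/(3\omega)$ | $\sim2M/\omega^4$ |

The criterion $D$ selects the first schedule, whose error is about $\omega^2/4$ times larger. The corrected bound selects the second. The example also shows that the constant in Corollary 1 is sharp.

## 5. Conclusion

The gradient of the intrinsic bias, transported along the sampler's trajectory, determines the score error exactly. We used this fact to subtract an explicit correction from the bound of [1] and to control what remains. The results do not cover time discretization or score estimation error. For large negative curvature, we recover only a fraction of the overestimate, and we do not know whether all of it can be removed at polynomial cost.

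# Supplementary Material

## A. Technical Proofs

**Notations.** Write $B=\mathsf{bias}$ and
$$\Phi_t(z)=\int_0^tB(z_s,s)\,ds,\qquad R_t=\frac{\widehat\pi_t}{\pi_t},\qquad\Gamma_t=\int_0^t\frac{\sigma_s^2}{2}\mathsf{FI}_s\,ds.$$
Let $Q_t$ be the law of $(X_s)_{s\le t}$, and let $Q^{x,t}$ be its conditional law given $X_t=x$. Let $P^{x,t}$ be the law of (5), and set $P_t=\int P^{x,t}\,\pi_t(x)\,dx$. By interior parabolic regularity and the strong maximum principle, $R_t(x)$ is smooth and positive for $t>0$. Note that $u=-\nabla\log R_t$.

### A.1 Proof of Proposition 1

**Step 1: the path density.** This computation follows [5, 8]. As reference measure, take the law of $X_0+\int\sigma\,dW$ with $X_0$ distributed according to Lebesgue measure. Read backward from time $t$, this process is again driftless with Lebesgue initial law.

The drifts are locally Lipschitz with linear growth, so Girsanov's theorem applies in both time directions. The densities of $Q_t$ and $P_t$ are, respectively,
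$$\pi_0(X_0)\exp\Big(\int_0^t\frac{f\cdot dX_s}{\sigma_s^2}-\int_0^t\frac{|f|^2}{2\sigma_s^2}ds\Big),$$
$$\pi_t(X_t)\exp\Big(-\int_0^t\frac{c\cdot dX_s}{\sigma_s^2}-\int_0^t\Big[\operatorname{div}c+\frac{|c|^2}{2\sigma_s^2}\Big]ds\Big).$$
The divergence term comes from converting the backward Itô integral into a forward one.

Apply Itô's formula to $\log\pi_s(X_s)$ and use $f+c=\sigma_s^2\nabla\log\pi_s$. The stochastic integrals in $\log(dP_t/dQ_t)$ cancel. What remains is the time integral of
$$\partial_s\log\pi_s+\operatorname{div}f+f\cdot\nabla\log\pi_s-\tfrac{\sigma_s^2}{2}\big(\Delta\log\pi_s+|\nabla\log\pi_s|^2\big),$$
which equals $B$ by (2). Hence, for almost every $x$,
$$Q_t=e^{-\Phi_t}P_t,\qquad R_t(x)=\mathbb E_{P^{x,t}}\big[e^{-\Phi_t}\big],\qquad Q^{x,t}=\frac{e^{-\Phi_t}}{R_t(x)}P^{x,t}. \tag{A.1}$$

**Step 2: differentiation.** For fixed noise, (5) is an ordinary integral equation. Its solution $Y^x$ exists for every $x$ and is $C^1$ in $x$, with $\partial Y_s^x/\partial x=J_{s,t}$. Thus $F(x)=e^{-\Phi_t(Y^x)}$ satisfies $\nabla F=-F\,a_t(Y^x)$. By (A.1),
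$$\int\mathbb E|\nabla F(x)|\,\pi_t(x)\,dx=\mathbb E|a_t(X)|<\infty.$$
Since $\pi_t$ is locally bounded below, $\mathbb E|\nabla F|$ is locally integrable. Integrating against test functions and using Fubini's theorem gives $\nabla R_t=\mathbb E\nabla F$ almost everywhere. Dividing by $-R_t$ yields $u(x,t)=\mathbb E_{Q^{x,t}}[a_t]$.

**Step 3: time reversal.** We use Föllmer's argument [18]. By (A.1) and the Markov property of (5), the density of $Q_T$ relative to $P_T$ on $\sigma(X_s:t\le s\le T)$ is
$$N_t=R_t(X_t)\exp\Big(-\int_t^TB(X_s,s)\,ds\Big).$$
This is a positive continuous $P_T$-martingale in reversed time. Itô's formula gives $dN/N=-\sigma u\cdot d\overline W$. By Girsanov's theorem, under $Q_T$,
$$X_s=X_t+\int_s^t\big(c-\sigma_r^2u\big)(X_r,r)\,dr+\int_s^t\sigma_r\,d\widetilde W_r,\qquad0<s\le t. \tag{A.2}$$
Here $\widetilde W$ is a Brownian motion in the reversed filtration. In particular, its increments on $[0,t]$ are independent of $X_t$.

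Under $Q_T$, the process $\log N_t-\log N_T-\frac12\int_t^T\sigma_r^2|u|^2dr$ is a local martingale in reversed time. Localize and take expectations. Then remove the localization and let $t\downarrow0$, using monotone convergence of relative entropy along increasing $\sigma$-fields. This gives
$$\mathsf{KL}(Q_T\|P_T)=\mathsf{KL}(\widehat\pi_T\|\pi)+\Gamma_T.$$
By (A.1), the left side is $-\mathbb E\Phi_T(X)$. It is nonnegative and finite, so it equals $D$. This proves (7). Since $\Gamma_T<\infty$, equation (A.2) extends to $s=0$.

The same argument on $[0,t]$, combined with the chain rule for relative entropy, gives
$$\mathbb E\,\mathsf{KL}\big(Q^{X_t,t}\|P^{X_t,t}\big)=\Gamma_t. \tag{A.3}$$
∎

### A.2 Proof of Theorem 1

**Part (a).** Let $\varphi$ be the replica mean, and evaluate $u$ and $\varphi$ at $(X_t,t)$. Conditional independence and Proposition 1 give
$$\mathbb E[a_t\cdot a_t']=\mathbb E[u\cdot\varphi],\qquad\mathbb E[a_t'\cdot a_t'']=\mathbb E|\varphi|^2. \tag{A.4}$$
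Thus $I_t$ is the squared norm of the $L^2$ projection of $u$ onto the span of $\varphi$. Together with Jensen's inequality, this shows that
$$0\le I_t=\mathsf{FI}_t-\min_{\theta\in\mathbb R}\mathbb E|u-\theta\varphi|^2\le\mathsf{FI}_t\le\mathbb E|a_t|^2. \tag{A.5}$$
Integrating and using (7) proves (a).

Put $e(t)=\mathbb E|u-\varphi|^2$. Choosing $\theta=1$ in (A.5) also gives
$$\Gamma_t\le C+\int_0^t\frac{\sigma_s^2}{2}e(s)\,ds,\qquad 0\le t\le T. \tag{A.6}$$

**Part (b).** Taking $a=0$ in Assumption 2 shows that $\nabla B$ is Lipschitz. We also have $\|J_{s,t}\|_{\rm op}\le m(s,t)$. Since the drifts grow linearly, the replicas of all three rules are square integrable, uniformly in $t$.

We first compare the vector bias on two paths $z,z'$. For $\nu\ge0$, the difference $\delta_s=a_s^\nu(z)-a_s^\nu(z')$ satisfies
$$\dot\delta_s=\big(\nabla c(z_s,s)^{\mathsf T}-\nu I\big)\delta_s+\nabla_x(B+a\cdot c)(z_s,s)-\nabla_x(B+a\cdot c)(z_s',s),$$
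with $a=a_s^\nu(z')$. This vector has the form allowed in Assumption 2, with $w_r=e^{-\nu(s-r)}$. Therefore
$$|a_t^\nu(z)-a_t^\nu(z')|\le\int_0^te^{-\nu(t-s)}m(s,t)\,h_s\,|z_s-z_s'|\,ds. \tag{A.7}$$

Next, fix $t$ and let $Y$ solve (5) from $(X_t,t)$, driven by the Brownian motion $\widetilde W$ of (A.2). Given $X_t$, it has law $P^{X_t,t}$, so
$$u(X_t,t)-\varphi(X_t,t)=\mathbb E\big[a_t(X)-a_t(Y)\mid X_t\big].$$
The noise cancels in $X-Y$, and the one-sided bound on $\nabla c$ gives
$$|X_s-Y_s|\le\int_s^tm(s,r)\,\sigma_r^2\,|u(X_r,r)|\,dr. \tag{A.8}$$
Insert (A.8) into (A.7) with $\nu=0$. Exchange the integrals and use $m(s,t)m(s,r)=m(r,t)m(s,r)^2$ to obtain
$$|a_t(X)-a_t(Y)|\le\int_0^tm(r,t)H_r\,\sigma_r^2\,|u(X_r,r)|\,dr.$$
Jensen's and Minkowski's inequalities now yield
$$\sqrt{e(t)}\le\big(\mathcal V\sqrt{\mathsf{FI}}\big)(t). \tag{A.9}$$

Combining (A.9) with (A.6) at $t=T$ gives $\Gamma-C\le\|\mathcal V\|^2\Gamma$.

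Applying Cauchy–Schwarz in (A.9) gives $e(t)\le2L_t^2\Gamma_t$. Then (A.6) becomes
$$\Gamma_t\le C+\int_0^t\sigma_s^2L_s^2\,\Gamma_s\,ds,$$
and Grönwall's inequality gives $\Gamma\le e^{\kappa^2}C$. Both claimed estimates follow, because $(D-C)-\mathsf{KL}(\widehat\pi_T\|\pi)=\Gamma-C$.

Finally, $C=0$ forces $\Gamma=0$. Then $\widehat\pi_t=\pi_t$ for almost every $t$, and by continuity also at $t=T$. Hence $D=0$ by (7). ∎

### A.3 Proof of Theorem 2

Equip vector fields with the inner product $\langle\phi,\psi\rangle=\int_0^T\mathbb E[\phi(X_t,t)\cdot\psi(X_t,t)]\,dt$, so that $\|u\|^2=2\Gamma$. For $\nu\ge0$, define
$$(\mathcal R_\nu\phi)(x,t)=\int_0^te^{-\nu(t-s)}\,\mathbb E\big[J_{s,t}^{\mathsf T}\phi(X_s,s)\mid X_t=x\big]ds.$$
Since $\|J_{s,t}\|_{\rm op}\le1$, Jensen's and Young's inequalities give $\|\mathcal R_0\|\le T$ and $\|\nu\mathcal R_\nu\|\le1$. The adjoint involves forward simulation only:
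$$(\mathcal R_\nu^*\phi)(x,s)=\int_s^Te^{-\nu(t-s)}\,\mathbb E\big[J_{s,t}\,\phi(X_t,t)\mid X_s=x\big]dt.$$

Let $u^\nu(x,t)=\mathbb E_{Q^{x,t}}[a_t^\nu]$ and $\varphi^\nu(x,t)=\mathbb E_{P^{x,t}}[a_t^\nu]$. The mean of a damped replica is
$$\psi=(I-\nu\mathcal R_\nu^*)\varphi^\nu,\qquad\text{so that}\qquad\|\psi\|\le2\|\varphi^\nu\|.$$

Variation of constants, applied in two ways, gives
$$a_t-a_t^\nu=\nu\int_0^tJ_{s,t}^{\mathsf T}a_s^\nu\,ds=\nu\int_0^te^{-\nu(t-s)}J_{s,t}^{\mathsf T}a_s\,ds.$$
Condition on $X_t$. The matrix $J_{s,t}$ depends on the path over $[s,t]$, while $a_s$ and $a_s^\nu$ depend on the path over $[0,s]$. By the Markov property, these two vectors may be replaced by their conditional means given $X_s$. Hence
$$u=(I+\nu\mathcal R_0)u^\nu,\qquad u^\nu=(I-\nu\mathcal R_\nu)u. \tag{A.10}$$
Put $\chi=hT^2$, so that $\nu T=1+2\chi$. The first identity in (A.10) gives $\|u\|\le2(1+\chi)\|u^\nu\|$.

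For the coupling of Section A.2, inequalities (A.7) and (A.8) give
$$|a_t^\nu(X)-a_t^\nu(Y)|\le\frac h\nu\int_0^te^{-\nu(t-r)}|u(X_r,r)|\,dr.$$
By Jensen's and Young's inequalities,
$$\|u^\nu-\varphi^\nu\|\le\frac h{\nu^2}\|u\|\le\frac{2\chi(1+\chi)}{(1+2\chi)^2}\|u^\nu\|\le\tfrac12\|u^\nu\|.$$

We may assume $\Gamma>0$. Then $u^\nu$ and $\varphi^\nu$ are nonzero, and projecting onto $\varphi^\nu$ gives
$$\frac{\langle u^\nu,\varphi^\nu\rangle^2}{\|\varphi^\nu\|^2}\ge\|u^\nu\|^2-\|u^\nu-\varphi^\nu\|^2\ge\tfrac34\|u^\nu\|^2.$$
The second identity in (A.10) gives $\langle u,\psi\rangle=\langle u^\nu,\varphi^\nu\rangle$. By (A.4) and Cauchy–Schwarz in time, $\langle u,\psi\rangle^2\le2C\|\psi\|^2$. Therefore
$$2C\ge\frac{\langle u^\nu,\varphi^\nu\rangle^2}{4\|\varphi^\nu\|^2}\ge\frac3{16}\|u^\nu\|^2\ge\frac{3}{64(1+\chi)^2}\cdot2\Gamma.$$
Since $64/3<22$, this proves the right inequality. The left one is Theorem 1(a). ∎

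### A.4 Proof of Theorem 3

Fix $(x,t)$. Because $c$ is affine, $J$ is deterministic. On $L^2([0,t];\mathbb R^n)$, define the Hilbert–Schmidt operator
$$(G\xi)_s=\int_s^t\sigma_rJ_{s,r}\,\xi_r\,dr.$$
It satisfies $|(G\xi)_s|^2\le\Sigma_s\|\xi\|^2$ and $(G^*\nabla\Phi_t(z))_r=\sigma_ra_r(z)$. The integral in (9) is therefore $GG^*\nabla\Phi_t(Y)$. Inequality (A.7), with the exchange of integrals used in Section A.2, shows that $\xi\mapsto a_t(\overline Y+G\xi)$ is $L_t$-Lipschitz.

Choose an orthonormal basis $(e_i)$. Then $P^{x,t}$ is the law of $Y=\overline Y+\sum_i\xi_iGe_i$, with independent standard Gaussian $\xi_i$.

**Step 1: finitely many modes.** Identify $\mathbb R^N$ with the span of $e_1,\dots,e_N$, and let $\gamma_N$ be its standard Gaussian law. Put $U(\xi)=\Phi_t(\overline Y+G\xi)$ and $q_N\propto e^{-U}\gamma_N$. The hypotheses give
$$-(1-\lambda)I\preceq\nabla^2U\preceq KI,\qquad|\nabla U(\xi)-\nabla U(\xi')|\le\int_0^th_s\sqrt{\Sigma_s}\,\big|(G(\xi-\xi'))_s\big|\,ds. \tag{A.11}$$
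Consider the chain
$$\xi^{+}=(1-\eta)\xi-\eta\nabla U(\xi)+\sqrt{2\eta-\eta^2}\,\zeta,\qquad\zeta\sim\gamma_N, \tag{A.12}$$
started from $\gamma_N$. Its deterministic part is $(1-\lambda\eta)$-Lipschitz, by (A.11) and $\eta(1+K)\le1$.

As in [19], we compare it with the stationary diffusion
$$d\Xi_\tau=-\big(\Xi_\tau+\nabla U(\Xi_\tau)\big)d\tau+\sqrt2\,dW_\tau,\qquad\Xi_0\sim q_N.$$
Let $\tau_0=-\log(1-\eta)\le2\eta$. By variation of constants, $\Xi_{\tau_0}$ equals one step of (A.12) from $\Xi_0$, minus the error
$$\mathcal E=\int_0^{\tau_0}e^{-(\tau_0-\tau)}\big[\nabla U(\Xi_\tau)-\nabla U(\Xi_0)\big]d\tau.$$

The diffusion is reversible. The spectral theorem and the inequality $1-e^{-z}\le z$ give $\mathbb E|w\cdot(\Xi_\tau-\Xi_0)|^2\le2\tau|w|^2$ for every vector $w$. Summing over the $n$ coordinates of $(G\,\cdot)_s$ yields
$$\mathbb E\big|(G(\Xi_\tau-\Xi_0))_s\big|^2\le2\tau n\Sigma_s.$$
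By (A.11) and Minkowski's inequality, $(\mathbb E|\mathcal E|^2)^{1/2}\le2\eta K\sqrt{n\eta}$.

Talagrand's inequality [20] states that $W_2^2(q,\gamma_N)\le2\,\mathsf{KL}(q\|\gamma_N)$ for every law $q$, where $W_2$ is the quadratic Wasserstein distance. Start the chain and the diffusion from an optimal coupling, and drive them with the same noise. Summing the geometric series of one-step errors gives
$$W_2\big(\mathrm{Law}(\xi^{(j)}),q_N\big)\le e^{-\lambda\eta j}\sqrt{2\,\mathsf{KL}(q_N\|\gamma_N)}+\frac{2K\sqrt{n\eta}}{\lambda}. \tag{A.13}$$
The means of $a_t(\overline Y+G\xi)$ under these two laws differ by at most $L_t$ times this bound.

**Step 2: the limit $N\to\infty$.** The truncated path $Y^N=\mathbb E[Y\mid\xi_1,\dots,\xi_N]$ converges to $Y$ in mean square. On $L^2([0,t];\mathbb R^n)$, the functional $\Phi_t$ is continuous with quadratic growth, and both $a_t$ and $\nabla\Phi_t$ are Lipschitz. Taylor's theorem gives
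$$-\Phi_t(z)\le\Psi(z):=-\Phi_t(\overline Y)-\langle\nabla\Phi_t(\overline Y),z-\overline Y\rangle+\tfrac12\int_0^th_s^-|z_s-\overline Y_s|^2ds.$$
The operator $G^*h^-G$ is trace class with norm at most $1-\lambda$. Since $(1+\lambda)(1-\lambda)<1$, we have $\mathbb Ee^{(1+\lambda)\Psi(Y)}<\infty$.

The function $\Psi$ is convex, so conditional Jensen's inequality bounds $e^{-\Phi_t(Y^N)}$ in $L^{1+\lambda}$, uniformly in $N$. The variables $a_t(Y^N)$ and $\Phi_t(Y^N)$ have uniformly bounded moments of every order. Uniform integrability and (A.1) therefore give
$$\mathbb E_{q_N}\big[a_t(\overline Y+G\xi)\big]\to u(x,t),\qquad\mathsf{KL}(q_N\|\gamma_N)\to\mathsf{KL}(Q^{x,t}\|P^{x,t}).$$

In path coordinates, (A.12) is the sweep (9) with truncated Gaussian paths and with $GG^*$ replaced by $G\Pi_NG^*$, where $\Pi_N$ projects onto the first $N$ modes. These operators converge in norm to $GG^*$. By induction on $j$, the iterates converge in mean square to those of (9).

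Letting $N\to\infty$ in the bound on the means gives, for almost every $x$,
$$|u(x,t)-\varphi(x,t)|\le L_t\Big(e^{-\lambda\eta j}\sqrt{2\,\mathsf{KL}(Q^{x,t}\|P^{x,t})}+\frac{2K\sqrt{n\eta}}\lambda\Big).$$
Squaring, averaging over $x\sim\widehat\pi_t$ and using (A.3), we obtain
$$e(t)\le L_t^2\Big(4e^{-2\lambda\eta j}\,\Gamma+\frac{8K^2n\eta}{\lambda^2}\Big).$$
Substituting into (A.6) at $t=T$ proves the theorem. ∎

### A.5 Proof of Corollary 2

Here $f=v+\frac{\sigma^2}2\nabla\log\pi_t$ and $c=-v+\frac{\sigma^2}2\nabla\log\pi_t$. We may take $\mu_t=-\omega$, where
$$\omega=\tfrac12\rho\sigma^2-\sup\|\nabla v\|_{\rm op}\asymp\sigma^2.$$
Every vector $a$ in Assumption 2 then satisfies $|a|\le\sup|\nabla B|/\omega=O(\sigma^{-2})$. Since $\nabla^2c=O(\sigma^2)$, the assumption holds with a constant $h=O(1)$. Hence $H_t\le h/(2\omega)$, and Young's inequality gives
$$\|\mathcal V\|\le\frac{h\sigma^2}{2\omega^2}=O(\sigma^{-2}).$$

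By (A.5), $\mathsf{FI}_t=O(\sigma^{-4})$ uniformly in $t$, so $\Gamma=O(\sigma^{-2})$. By the Bakry–Émery criterion, a $\rho$-strongly log-concave law satisfies the log-Sobolev inequality with constant $\rho$. Thus $\sup_t\mathsf{KL}(\widehat\pi_t\|\pi_t)=O(\sigma^{-4})$. Theorem 1(b) and (7) now give all the upper bounds.

It remains to bound $D$ from below. The two densities satisfy
$$\partial_t\widehat\pi_t+\operatorname{div}\Big(\big(v+\tfrac{\sigma^2}2u\big)\widehat\pi_t\Big)=0,\qquad\partial_t\pi_t+\operatorname{div}(v\pi_t)=B\pi_t.$$
Since $B\not\equiv0$, there is a test function $\zeta\in C_c^\infty(\mathbb R^n\times(0,T))$ with $\iint\zeta B\pi_t\,dx\,dt=1$. By Pinsker's inequality, $\widehat\pi_t\to\pi_t$ in total variation, uniformly in $t$. Therefore
$$\frac{\sigma^2}2\iint\nabla\zeta\cdot u\,\widehat\pi_t\,dx\,dt=-\iint(\partial_t\zeta+v\cdot\nabla\zeta)\,\widehat\pi_t\,dx\,dt\ \longrightarrow\ 1.$$
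Cauchy–Schwarz gives $\int_0^T\mathsf{FI}_t\,dt\ge c_0\sigma^{-4}$ for some $c_0>0$ and all large $\sigma$. Hence $D\ge\Gamma\ge c_0\sigma^{-2}/2$. ∎
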